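\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Pb{\overline{\mathbb{P}}}
\def\R{\mathbb{R}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\sK{\mathscr{K}}
\def\eps{\varepsilon}
\def\pf{\mathsf{p}}
\def\one{\mathbf{1}}
\def\Val{\mathsf{Val}}
\def\Tr{\mathsf{Tr}}

\title{Lower Bounds on Linear and Semidefinite Tests\\ for the Gaussian Hidden Submatrix Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe a symmetric $n\times n$ matrix of independent Gaussian entries with unit variance, and must decide whether all means are zero or a hidden $k\times k$ principal submatrix has mean $\mu$. Sum-of-squares (SOS) lower bounds for such problems show that a relaxation has a large value under both hypotheses. They leave open whether a better calibrated threshold on the same value gives a good test.

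We prove unconditional lower bounds that hold for every threshold and every small semidefinite program in which the data enter affinely. For fixed $\mu$ and $k\le n^{1/4-\eps}$, no such program of size $n^{o(\log n)}$ has non-vanishing advantage over guessing. This covers SOS of degree $o(\log n)$, and the size bound is optimal when $k\gg\log n$. For linear and second-order cone programs we reach the conjectured computational boundary: if $k=o(n)$, $\mu\le n^{-\eps}$ and the size is $\exp(n^{o(1)})$, then no such test is asymptotically more powerful than the sum of the entries. The proof combines a martingale coupling, a dimension-free Gram representation of positive matrix-valued functions, and the stochastic control formula for Gaussian measure.
\end{abstract}

\tableofcontents

\section{Introduction}

The failure of convex relaxations is one of the main forms of evidence that a statistical problem is computationally hard. This evidence usually consists of an integrality gap, which shows that a relaxation cannot \emph{certify} the absence of a signal. A statistical test does not have to certify anything. It only needs a statistic whose law changes when the signal is present. This paper proves lower bounds against convex programs used in that way.

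We work with the Gaussian hidden submatrix problem. The data are the entries $A=(A_{ij})_{i<j}$ of a symmetric $n\times n$ matrix. With $W$ an array of independent standard Gaussians, $\mu>0$ and $k\ge 2$, the two hypotheses are:
\begin{description}
\item[Hypothesis $H_0$:] $A=W$.
\item[Hypothesis $H_1$:] $A=W+\theta_Q$. Here $Q\subseteq[n]$ is a uniformly random $k$-set, independent of $W$, and $\theta_Q$ equals $\mu$ on pairs inside $Q$ and zero elsewhere.
\end{description}
Exhaustive search succeeds once $\mu^2k\ge C\log n$ \cite{BI13}. The \emph{sum test}, which thresholds $\sum_{i<j}A_{ij}$, succeeds once $\mu k^2\gg n$. For bounded $\mu$, no efficient test is known when $\mu k^2\ll n$. Ma and Wu \cite{MW15} explained this gap for small $\mu$ by a reduction from the hidden clique problem; see also \cite{BBH19}. Such results rest on an unproven hardness assumption.

Deshpande and Montanari \cite{DM15} took the unconditional route. They relaxed the search for the best submatrix by the degree-$4$ Sum of Squares (SOS) program, and considered the test that rejects $H_0$ when the value exceeds a constant times $\mu k^2$. They showed that it rejects under both hypotheses if $k\lesssim \mu^{-1}n^{1/3}/\log n$. Their companion bound for hidden clique, and that of \cite{MPW15}, were later raised to $n^{1/2-o(1)}$ for all degrees $o(\log n)$ \cite{BHK19}, and to order $\sqrt n$ at degree four \cite{XFQT26}. Bounds of the same type are known for sparse spikes in Wigner noise \cite{HKP17,PR20}.

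None of these statements excludes a test with a different threshold, and the distinction matters. Relax the set of indicator arrays of $k\times k$ submatrices to the centered Euclidean ball that contains them. The value is $\binom k2^{1/2}\|A\|$. For fixed $\mu$ and all $k=o(n)$ it is far above $\mu k^2$ under both hypotheses, so the integrality gap is enormous. Yet $H_1$ shifts $\|A\|^2$ by $\mu^2\binom k2$, against fluctuations of order $n$. With the right threshold, this relaxation detects the submatrix as soon as $k\gg\sqrt n$, which is the best known order. To show that a program fails as a test, one must therefore control its value on the scale of its fluctuations. That scale can be a $1/n$ fraction of the value.

We obtain this control for all small programs at once. Call a test \emph{convex of size $R$} if its acceptance region is the projection of a set defined by an $R\times R$ linear matrix inequality. The program need not be a relaxation of anything, and its coefficients are arbitrary reals. Our first result is that, for fixed $\mu$, every convex test has vanishing advantage when
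\begin{equation}\label{eq:first}
k\le n^{1/4-\eps},\qquad R=n^{o(\log n)}.
\end{equation}
The same method gives the following.
\begin{itemize}
\item In the range (\ref{eq:first}), the SOS value of any degree $o(\log n)$ has asymptotically the same distribution function under $H_0$ and $H_1$. If also $k\gg\log n$, the smallest successful convex test has size $n^{\Theta(\log n)}$.
\item For linear programs, second-order cone programs, and semidefinite programs with small blocks, we determine the optimal power. If $k=o(n)$, $\mu\le n^{-\eps}$, the size is $\exp(n^{o(1)})$ and the blocks have order $n^{o(1)}$, then the sum test is asymptotically most powerful. For this class the boundary $\mu k^2\asymp n$ of \cite{MW15} holds without any hardness assumption.
\end{itemize}

The results have two limitations. For general semidefinite programs we reach $n^{1/4}$ and not the conjectured $n^{1/2}$. Thus (\ref{eq:first}) gives a stronger conclusion than the integrality gaps above, but in a smaller range of $k$. Also, the data must enter the program affinely, so non-convex preprocessing such as rounding the entries is not covered. Some restriction of this kind is unavoidable at present (Remark \ref{rem:boolean}).

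The closest earlier work on SOS as a test is that of Hopkins et al.\ \cite{HKP17}, who reduce tests based on robust SOS refutations to spectral methods. Gaps between detection and refutation are discussed in \cite{DMW23}. Unconditional testing bounds are known for other classes, including functions of the eigenvalues \cite{MRZ15} and stochastic convex programs that can be solved by statistical queries \cite{FPV13}. Our measure of size comes from the theory of extended formulations \cite{Yan91,LRS15,KL26}. Lower bounds there, including the average-case ones of \cite{Faw21,SP21}, concern programs that contain a prescribed set. We do not know of a published testing lower bound for arbitrary programs of bounded size. The techniques that we borrow are credited in Section \ref{sec:strategy}.

Section \ref{sec:main} states the two theorems and derives their consequences. Section \ref{sec:strategy} describes the construction behind both, and Section \ref{sec:proofs} contains the proofs.

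\section{Main results}\label{sec:main}

\subsection{Convex tests}

Let $\cI$ be the set of pairs in $[n]$, so that $A\in\R^{\cI}$. We write $\P_0,\P_1$ for the laws of $A$ under $H_0,H_1$. All parameters may depend on $n$.

\begin{definition}
The class $\sK(R,b)$ consists of the sets
\[
K=\{A\in\R^{\cI}:\ \text{there is $y$ with }(A,y)\in\mathcal A\text{ and }\cL(A,y)\succeq0\}.
\]
Here $y$ is a real vector of any finite dimension, $\mathcal A$ is an affine subspace, and $\cL$ is an affine map into symmetric matrices of order at most $R$. These matrices have a fixed block-diagonal pattern with blocks of order at most $b$. We set $\sK(R)=\sK(R,R)$.
\end{definition}

Linear programs have $b=1$. Second-order cone programs have $b=2$, since a Lorentz cone of dimension $d$ can be described by $O(d)$ blocks of order two. The usual tests all have acceptance regions in $\sK(n^{O(1)})$: the sum, the largest entry, the largest row sum, the Frobenius norm and the top eigenvalue.

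\subsection{A lower bound for all semidefinite tests}

\begin{theorem}\label{thm:sdp}
Fix $\eps,\mu_0>0$. Suppose that
\[
\mu\le\mu_0,\qquad k+\mu^3k^4\le n^{1-\eps},\qquad \mu\log R=o(\log^2n).
\]
Then $\sup_{K\in\sK(R)}|\P_1(K)-\P_0(K)|\to0$.
\end{theorem}

The theorem applies to the value of any semidefinite program
\[
\Val(A)=\max\{\<C(A),X\>:\ X\succeq0,\ \<F_i,X\>=c_i\text{ for all }i\},
\]
where $X$ has order $R$, the map $C$ is affine, and the feasible set is nonempty, bounded and independent of $A$.

\begin{corollary}\label{cor:value}
Under the assumptions of Theorem \ref{thm:sdp},
\[
\sup_{t\in\R}\big|\P_1\{\Val(A)<t\}-\P_0\{\Val(A)<t\}\big|\to0 .
\]
In particular, for fixed $\mu$ and $k\le n^{1/4-\eps}$, this holds for the SOS relaxation of any degree $d=o(\log n)$ of $\max\{\sum_{i<j}A_{ij}x_ix_j: x\in\{0,1\}^n,\ \sum_ix_i\le k\}$.
\end{corollary}
\begin{proof}
The feasible set is nonempty and bounded, so there is no duality gap. Hence $\{\Val<t\}$ is the increasing union, over $t'<t$, of the sets
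\[
\Big\{A:\ \exists y,\ \sum_iy_iF_i\succeq C(A),\ \sum_ic_iy_i\le t'\Big\}\in\sK(R+1).
\]
Apply Theorem \ref{thm:sdp} and monotone convergence. The degree-$d$ relaxation has $R=n^{O(d)}$.
\end{proof}

The case $d=4$ with a threshold of order $\mu k^2$ is the test of \cite{DM15}.

\begin{corollary}
Fix $\mu,\eps>0$ and let $40\mu^{-2}\log n\le k\le n^{1/4-\eps}$. The smallest $R$ for which some $K\in\sK(R)$ has $|\P_1(K)-\P_0(K)|\ge1/2$ is $n^{\Theta(\log n)}$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:sdp}, applied along subsequences. For the upper bound let $t=1+\lceil32\mu^{-2}\log n\rceil\le k$. Accept $H_0$ if the entries inside every $t$-set sum to at most $\frac\mu2\binom t2$. This is a system of at most $n^t$ linear inequalities. Both error probabilities are at most $n^t\exp(-\mu^2\binom t2/8)\le n^{-t}$.
\end{proof}

\subsection{Optimality of the sum test among programs with small blocks}

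Let $\bar\theta=\E\theta_Q$, a constant array, and let $\Pb$ be the law of $W+\bar\theta$. Its distance from the origin is
\[
s=\|\bar\theta\|=\mu\binom k2\binom n2^{-1/2}\asymp\frac{\mu k^2}{n}.
\]
The next theorem says that programs with small blocks cannot tell the hidden submatrix from this uniform shift.

\begin{theorem}\label{thm:lp}
Suppose that
\[
k=o(n),\qquad \mu k^2=O(n),\qquad \mu\,\big(b+\log(nR)\big)^4\to0 .
\]
Then $\sup_{K\in\sK(R,b)}|\P_1(K)-\Pb(K)|\to0$.
\end{theorem}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:lp}, consider a test of level $\alpha\in(0,1)$ whose acceptance or rejection region lies in $\sK(R,b)$. Its power is at most $\Phi(\Phi^{-1}(\alpha)+s)+o(1)$, where $\Phi$ is the Gaussian distribution function. The sum test has power exactly $\Phi(\Phi^{-1}(\alpha)+s)$.
\end{corollary}
\begin{proof}
Replace $\P_1$ by $\Pb$ and apply the Neyman--Pearson lemma. The normalized sum of the entries is $\mathsf N(0,1)$ under $\P_0$, and $\mathsf N(s,1)$ under both $\P_1$ and $\Pb$.
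\end{proof}

If $s\to\infty$, the power of the sum test tends to one, so it is asymptotically optimal there too. For example, let $k=\lfloor n^a\rfloor$ and $\mu=n^{-c}$, with $0<a<1$ and $c>0$. A linear or second-order cone test of size $\exp(n^{o(1)})$ with vanishing errors exists if and only if $c<2a-1$. Exhaustive search also succeeds whenever $c<a/2$.

\begin{remark}\label{rem:boolean}
The Gaussian problem differs here from hidden clique. Given a Boolean circuit, encode each gate $y=y'\wedge y''$ by $\max(0,y'+y''-1)\le y\le\min(y',y'')$, and each negation by $y=1-y'$. This gives a linear program of linear size that accepts the same Boolean inputs (see \cite{Yan91}). So Theorem \ref{thm:sdp} for random graphs, or for programs applied to the signs of the entries, would imply a lower bound against all polynomial-size circuits.
\end{remark}

\section{Further definitions and proof strategy}\label{sec:strategy}

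Log-concavity gives $\P_1(K)\le\Pb(K)+o(1)$ for every convex $K$. The work lies in the opposite inequality. We use a small constant $\eta\in(0,1/4]$, and two parameters that depend on $n$: an integer $L\ge2$ and a number $\tau\in(0,1]$. Put
\[
\ell=\lfloor n/k\rfloor,\qquad m=kL,\qquad \kappa=L/\ell,\qquad \mu_1=\mu/\eta .
\]
We will always have $m=o(n)$, so that $\kappa\to0$ and $\ell\to\infty$.

\paragraph{A martingale coupling.}
Generate $Q$ by choosing uniformly random disjoint $\ell$-sets $V_1,\dots,V_k$, called classes, and then one uniform vertex in each. From now on we condition on the classes; by symmetry no estimate depends on their choice. Let $\cI_*$ be the set of pairs that join two different classes. Define
\[
\theta_*=\E\theta_Q=\mu\ell^{-2}\one_{\cI_*},\qquad \vartheta=\theta_Q-\theta_* .
\]
With $\bar x=\one_Q-1/\ell$ on $\bigcup_rV_r$, we have
\begin{equation}\label{eq:vartheta}
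\vartheta_{ij}=\mu\big(\bar x_i\bar x_j+(\bar x_i+\bar x_j)/\ell\big)\quad\text{on }\cI_*,\qquad \vartheta=0\quad\text{elsewhere}.
\end{equation}

Enlarge $Q$ to a set $Y$ of size $m$ by adding $L-1$ uniform vertices from each class. Given $Y$, the set $Q$ picks one uniform vertex from each $Y\cap V_r$, independently. On $\bigcup_r V_r$ define
\[
u=\frac{1-1/\ell}{1-\kappa}\,(\one_Y-\kappa),\qquad v=\frac{1-1/\ell}{1-1/L}\,(\one_Q-\one_Y/L).
\]
Both vectors equal $1-1/\ell$ on $Q$, sum to zero on each class, and have entries in $[-1,1]$. By symmetry, $\E[u|Q]=\E[v|Q]=\bar x$.

Let $U$ be the set of pairs of $\cI_*$ that lie inside $Y$. Define $\sigma>0$ by
\[
\sigma^2=1-\big(1-\tau(1-1/\ell)^2\big)^2,\qquad\text{so that }\sigma^2\ge\tau/2 .
\]
For $e=\{i,j\}\in\cI_*$ set
\begin{equation}\label{eq:Zxi}
Z_e=(1-\tau u_iu_j)W_e+\frac{\mu_1}{\ell}(u_i+u_j),\qquad
\xi_e=\frac1\sigma\,v_iv_j\,(\mu_1+\tau W_e).
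\end{equation}
Outside $\cI_*$ set $Z_e=W_e$ and $\xi_e=0$. Then $Z$ is a function of $(Y,W)$, and $\xi$ is supported on $U$. Different classes are independent given $Q$, so $u_iu_j$ and $v_iv_j$ both have conditional mean $\bar x_i\bar x_j$. The terms containing $\tau$ cancel on average, and (\ref{eq:vartheta}) gives
\begin{equation}\label{eq:martingale}
\E[Z+\sigma\xi\mid Q,W]=W+\vartheta/\eta .
\end{equation}

\paragraph{Witnesses.}
Let $G$ be a fresh standard Gaussian vector in $\R^U$, extended by zero to $\R^{\cI}$. We represent $\xi$ as a signed average of $G$ that small programs cannot tell from a true average.

\begin{definition}\label{def:witness}
Let $\xi$ be a random vector in $\R^U$ with finitely many values. A $(\Xi,\pf)$-witness for $\xi$ assigns to each value a square-integrable function $\Lambda_\xi(G)$ such that:
\begin{enumerate}
\item[(W1)] $\E_G\Lambda_\xi=1$ and $\E_G[\Lambda_\xi G]=\xi$.
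\item[(W2)] $\E_\xi(\E_G[\Lambda_\xi h])^2\le\Xi^2\,\E_Gh^2$ for every square-integrable $h(G)$.
\item[(W3)] $\P_\xi\{\E_G[\Lambda_\xi P]\not\succeq-n^{-2}I\}\le\pf$ for every measurable $P(G)\succeq0$ that has order at most $R$, trace at most $R$, and a fixed pattern of diagonal blocks of order at most $b$.
\end{enumerate}
\end{definition}

\paragraph{A convex function attached to a test.}
Let $\rho=\sqrt{1-\eta^2}$ and let $W'$ be an independent copy of $W$. For a convex set $C$ with nonempty interior define
\begin{equation}\label{eq:f}
f_C(z)=-\log\P\{\rho W'+\eta z\in C\}.
\end{equation}
This function is convex by Pr\'ekopa's theorem, and
\begin{equation}\label{eq:exp}
\P\{W+z\in C\}=\E\exp\big(-f_C(W+z/\eta)\big).
\end{equation}
For small $\eta$ the variable $f_C(W)$ is nearly constant, whatever the shape of $C$. It therefore suffices to compare expectations. In outline, the proof is the chain
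\[
\E f_K(W+\vartheta/\eta)\ \le\ \E f_K(Z+\sigma\xi)\ \le\ \E f_K(Z+\sigma G)+o(1)\ \le\ \E f_K(W)+o(1).
\]
The first step is Jensen's inequality and (\ref{eq:martingale}). The second is a Jensen inequality for the signed average $\Lambda_\xi$, and only this step uses the size of $K$. The third holds because $Z+\sigma G$ is statistically close to $W$. For this it is important that its entries have variance exactly one inside $Y$.

The outline also explains the exponents. Take $\mu$ and $\tau$ roughly constant. The third step needs $m^2\ll n$, as otherwise the Frobenius norm detects the added noise. For general semidefinite programs, the second step needs the operator norm of $\xi$, about $k$, to be below that of $G$, about $\sqrt m$. Together these give $k\ll n^{1/4}$. For small blocks and small $\mu$ we can take $m=2k$, which leads to the boundary of the sum test.

Several ingredients have earlier sources. Our general witness is a truncated likelihood ratio, as in pseudo-calibration \cite{BHK19}, and we bound it through overlap moments as in \cite{KWB19}. Expressing a positive matrix-valued function by low-degree squares is the idea behind \cite{LRS15,KL26}. Our version, Lemma \ref{lem:gram}, is an identity of power series with a Frobenius norm bound, and it loses only an absolute constant per degree. The use of hypercontractivity for small blocks is close to \cite{Faw21,SP21}, and the rescaling of the program is in the spirit of \cite{BDP15}. Averaging optimal drifts is the method of Borell and Lehec \cite{Bor00,Leh13} for Pr\'ekopa--Leindler inequalities; we apply it with signed weights.

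\section{Proofs}\label{sec:proofs}

\subsection{Definitions and notations}

We write $\gamma$ for the standard Gaussian measure, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. Throughout, $n$ is large. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\eta$ and on the constants in the hypotheses. All error terms are uniform in $K$.

The total variation distance between $W+z$ and $W+z'$ is at most $\|z-z'\|$. We use Gaussian concentration, Bernstein's inequality and hypercontractivity in their standard forms \cite{BLM13}.

\subsection{Main technical result and proof of Theorems \ref{thm:sdp} and \ref{thm:lp}}

Call $(L,\tau)$ \emph{admissible} if the following two conditions hold. First,
\begin{equation}\label{eq:energy}
m=o(n),\qquad(\tau+\mu^2)\,m^2=o(n).
\end{equation}
Second, for each $(Y,W)$ the conditional law of $\xi$ has a $(\Xi,\pf)$-witness, where $\Xi\ge1$ and $\pf\in[0,1]$ are measurable functions of $(Y,W)$ with
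\begin{equation}\label{eq:admissible}
\|\Xi-1\|_{L^4}\to0,\qquad\E\,\pf\le n^{-5}.
\end{equation}

\begin{proposition}\label{prop:main}
Fix $\eta\in(0,1/4]$. Suppose $\mu=O(1)$, $\mu k^2=O(n)$, and an admissible pair exists. Then $\P_1(K)\ge\Pb(K)-4\eta-o(1)$ for all $K\in\sK(R,b)$.
\end{proposition}

\begin{lemma}\label{lem:upper}
Suppose $\mu=O(1)$, $\mu k^2=O(n)$ and $k=o(n)$. Then $\|\theta_*-\bar\theta\|\to0$, and $\P_1(K)\le\Pb(K)+o(1)$ for all convex $K$.
\end{lemma}

\begin{lemma}\label{lem:sdpwitness}
Under the assumptions of Theorem \ref{thm:sdp}, an admissible pair exists for every fixed $\eta$, with $b=R$.
\end{lemma}

\begin{lemma}\label{lem:lpwitness}
Under the assumptions of Theorem \ref{thm:lp}, an admissible pair exists for every fixed $\eta$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:sdp} and \ref{thm:lp}]
In Theorem \ref{thm:sdp} we have $\mu k^2\le\max(k,\mu^3k^4)\le n^{1-\eps}$. So in both theorems the hypotheses of Lemma \ref{lem:upper} and Proposition \ref{prop:main} hold. Letting $n\to\infty$ and then $\eta\to0$ gives $\sup_K|\P_1(K)-\Pb(K)|\to0$. In Theorem \ref{thm:sdp} we also have $s\to0$, so $\Pb$ can be replaced by $\P_0$.
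\end{proof}

The three lemmas are proved in Sections \ref{sec:upper} to \ref{sec:lp}. Sections \ref{sec:chi} and \ref{sec:jensen} give the third and second steps of the chain, and Section \ref{sec:final} proves the proposition.

\subsection{Proof of Lemma \ref{lem:upper}}\label{sec:upper}

The array $\bar\theta$ is the orthogonal projection of $\theta_*$ onto the constant arrays. Hence
\[
\|\theta_*-\bar\theta\|^2=s^2\Big(\frac{n(n-1)}{k(k-1)\ell^2}-1\Big)\lesssim s^2\Big(\frac1k+\frac kn\Big).
\]
This tends to zero because $s\lesssim\min(1,k^2/n)$.

The restrictions of $\bar x$ to the classes are independent and centered, with covariance at most $I/\ell$. So (\ref{eq:vartheta}) gives, for every unit vector $y\in\R^{\cI}$,
\[
\E\<y,\vartheta\>^2\le\mu^2(\ell^{-2}+2n\ell^{-3})=:c_n .
\]
Since $\mu n/\ell^2=O(1)$ and $\ell\to\infty$, we have $c_n\to0$.

Fix $t>0$. Let $\mathcal Q$ be the event that $\gamma(K-\theta_Q)\ge\gamma(K-\theta_*)+t$, and suppose it has positive probability. Put $z=\E[\vartheta|\mathcal Q]$. Log-concavity gives $\gamma(K-\theta_*-z)\ge\gamma(K-\theta_*)+t$, and hence $\|z\|\ge t$. Taking $y=z/\|z\|$ above yields $\P(\mathcal Q)\|z\|^2\le c_n$. Therefore
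\[
\E\gamma(K-\theta_Q)\le\gamma(K-\theta_*)+t+c_n/t^2 .
\]
Take $t=c_n^{1/3}$, replace $\theta_*$ by $\bar\theta$, and average over the classes. \qed

\subsection{A Gram representation}

We identify a function on $\{\pm1\}^N$ with its multilinear extension. For a multi-index $\alpha$ we write $|\alpha|=\sum_i\alpha_i$.

\begin{lemma}\label{lem:gram}
Let $P$ map $\{\pm1\}^N$ to positive semidefinite matrices, and let $D\ge1$. There is a positive semidefinite block matrix $\Gamma=(\Gamma_{\alpha\beta})_{|\alpha|,|\beta|\le D}$ such that:
\begin{enumerate}
\item[(i)] $\|\Gamma\|_F^2\le\E\|P(\omega)\|_F^2$, for $\omega$ uniform on $\{\pm1\}^N$.
\item[(ii)] The polynomials $\sum_{\alpha,\beta}\Gamma_{\alpha\beta}(2z)^{\alpha+\beta}$ and $P(z)$ have the same terms of total degree at most $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $N=1$ and write $P(z)=M+z\Delta$. Define
\[
F_0=\tfrac12\big(P(1)^{1/2}+P(-1)^{1/2}\big),\qquad F_1=\tfrac12\big(P(1)^{1/2}-P(-1)^{1/2}\big),
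\]
and $F_i=0$ for $i\ge2$. Then $M=F_0^2+F_1^2$ and $\Delta=F_0F_1+F_1F_0$. Since $F_0\succeq0$,
\[
\|\Delta\|_F^2=2\|F_0F_1\|_F^2+2\Tr(F_0\cdot F_1F_0F_1)\ge2\|F_0F_1\|_F^2 .
\]
Now work in an eigenbasis of $F_1$, with eigenvalues $t_i$. From $F_0\pm F_1\succeq0$ we get $(F_0)_{ii}\ge|t_i|$. Thus $|\Delta_{ii}|=2|t_i|(F_0)_{ii}\ge2t_i^2$, and so $\|F_1^2\|_F\le\|\Delta\|_F/2$.

Expand $\sqrt{1-z^2}=\sum_ic_iz^i$, where $c_0=1$, $c_1=0$ and $|c_i|\le1$. The block matrix $H_{ij}=F_iF_j+c_ic_jF_1^2$ is positive semidefinite. As formal power series,
\[
\sum_{i,j}H_{ij}z^{i+j}=(F_0+zF_1)^2+(1-z^2)F_1^2=M+z\Delta .
\]
We have $H_{00}=M$, and every other block has Frobenius norm at most $\|\Delta\|_F$. Set $\Gamma_{ij}=2^{-i-j}H_{ij}$ for $0\le i,j\le D$. Then $\sum_{i,j}\Gamma_{ij}(2z)^{i+j}\equiv P(z)$ modulo $z^{D+1}$, and
\[
\|\Gamma\|_F^2\le\|M\|_F^2+\big((4/3)^2-1\big)\|\Delta\|_F^2\le\|M\|_F^2+\|\Delta\|_F^2=\E\|P(\omega)\|_F^2 .
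\]

For general $N$ we construct by induction a matrix $\Gamma\succeq0$, indexed by $\{0,\dots,D\}^N$, that satisfies (i) and represents $P$ modulo $z_1^{D+1},\dots,z_N^{D+1}$. For each $\omega'\in\{\pm1\}^{N-1}$, apply the case $N=1$ to the last variable. This gives a positive semidefinite function $P'(\omega')$ with $\E\|P'\|_F^2\le\E\|P\|_F^2$ and
\[
\sum_{i,j}P'_{ij}(\omega')(2z_N)^{i+j}\equiv P(\omega',z_N)\pmod{z_N^{D+1}}.
\]
The relation is linear, so it also holds for the multilinear extensions in $\omega'$. Apply the induction hypothesis to $P'$. Finally, keep the principal submatrix with $|\alpha|,|\beta|\le D$.
\end{proof}

\begin{lemma}\label{lem:general}
Let $\xi\in\R^U$ have finitely many values, let $\xi'$ be an independent copy, and set $M_j=(\E\<\xi,\xi'\>^{2j})^{1/2}/j!$. For every $D\ge1$ there is a witness for $\xi$, with $b=R$, such that
\[
\Xi=1+\sum_{j=1}^D(2^jM_j)^{1/2},\qquad\pf=\min\Big(1,\ n^4R^2\sum_{j=D+1}^{2D}13^jM_j\Big).
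\]
\end{lemma}

\begin{proof}
If $\xi\equiv0$, take $\Lambda=1$. Otherwise every $M_j$ is positive. For a large integer $N$, write $G_e=N^{-1/2}\sum_{l\le N}G_{e,l}$ with independent standard Gaussians $G_{e,l}$. Define
\[
\omega_{e,l}=\mathrm{sign}(G_{e,l}),\qquad z_{e,l}=\sqrt{\frac{\pi}{2N}}\;\xi_e,\qquad
\Lambda_\xi=\E\Big[\sum_{|T|\le D}z^T\omega^T\ \Big|\ G\Big],
\]
where $T$ ranges over subsets of $U\times[N]$ and $z^T=\prod_{i\in T}z_i$. Property (W1) follows from $\E|G_{e,l}|=\sqrt{2/\pi}$. For any $h(G)$, the number $\E_G[\Lambda_\xi h]$ is the part of degree at most $D$ of the function $\E[h|\omega]$, evaluated at $z$.

If $\Psi,\Psi'$ are independent copies of a random vector and $y$ is fixed, then
\begin{equation}\label{eq:cov}
\E\<y,\Psi\>^2\le\|y\|^2\,\|\E\Psi\Psi^{\mathsf T}\|_F=\|y\|^2\,(\E\<\Psi,\Psi'\>^2)^{1/2}.
\end{equation}
Take $\Psi=(z^T)_{|T|=j}$. Then $\<\Psi,\Psi'\>$ is the coefficient of $t^j$ in $\prod_e(1+t\pi\xi_e\xi'_e/(2N))^N$. It tends to $(\pi\<\xi,\xi'\>/2)^j/j!$ as $N\to\infty$. Since $\pi/2<2$, Parseval's identity and (\ref{eq:cov}) give (W2) for large $N$.

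For (W3), apply Lemma \ref{lem:gram} to $\E[P|\omega]$. As $\|P\|_F\le\Tr P\le R$, we get $\|\Gamma\|_F\le R$ and
\[
\E_G[\Lambda_\xi P]=\sum_{\alpha,\beta}\Gamma_{\alpha\beta}(2z)^{\alpha+\beta}-\sum_{j=D+1}^{2D}\mathcal E_j,
\qquad\mathcal E_j=2^j\sum_{|\alpha|+|\beta|=j}\Gamma_{\alpha\beta}z^{\alpha+\beta}.
\]
The first sum is positive semidefinite for every real $z$. To bound $\mathcal E_j$, extend $\Gamma$ by zero to all multi-indices and take $\Psi=(z^{\alpha+\beta})_{|\alpha|+|\beta|=j}$. Now $\<\Psi,\Psi'\>$ is the coefficient of $t^j$ in $\prod_e(1-t\pi\xi_e\xi'_e/(2N))^{-2N}$, which tends to $(\pi\<\xi,\xi'\>)^j/j!$. Apply (\ref{eq:cov}) to each matrix entry. Since $4\pi<13$, for large $N$ we obtain
\[
\E\|\mathcal E_j\|_F^2\le13^jM_j\sum_{|\alpha|+|\beta|=j}\|\Gamma_{\alpha\beta}\|_F^2 .
\]
The triangle and Cauchy--Schwarz inequalities give $\E\|\sum_j\mathcal E_j\|_F^2\le R^2\sum_{j=D+1}^{2D}13^jM_j$. Markov's inequality now gives (W3).
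\end{proof}

\subsection{Proof of Lemma \ref{lem:sdpwitness}}

Set
\[
L=\lceil(1+\mu k)n^{\eps/4}\rceil,\qquad\nu=k/L,\qquad D=\lceil2\log R+9\log n\rceil,
\]
and
\[
\phi=\max_{1\le p\le4D}\ \mu\Big(\nu+\frac{p}{\log^2(2+p/\nu)}\Big).
\]
We claim that $\phi\to0$. First, $\mu\nu\le n^{-\eps/4}$. If $\mu p\le n^{-\eps/8}$, the second term contributes $O(n^{-\eps/8})$. Otherwise $p/\nu\ge n^{\eps/8}$, and it contributes $O(\mu D/\log^2n)=o(1)$.

Choose $\lambda=\phi^{1/4}$ and $\tau=\lambda\mu$. Condition (\ref{eq:energy}) holds because
\[
m\lesssim(k+\mu k^2)n^{\eps/4}=o(n),\qquad(\tau+\mu^2)m^2\lesssim\mu k^2(1+\mu k)^2n^{\eps/2}\lesssim n^{1-\eps/2}.
\]

Given $(Y,W)$, let $Q'$ be an independent copy of $Q$, with associated $v'$ and $\xi'$. Then $J=|Q\cap Q'|$ is binomial with parameters $(k,1/L)$ and mean $\nu$. For $e=\{i,j\}\in U$ put $w_e=v_iv'_iv_jv'_j\in[-1,1]$. By (\ref{eq:Zxi}),
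\begin{equation}\label{eq:overlap}
\sigma^2\<\xi,\xi'\>=(\mu_1^2+\tau^2)\sum_ew_e+2\mu_1\tau\sum_ew_eW_e+\tau^2\sum_ew_e(W_e^2-1).
\end{equation}
Let $I_r$ be the indicator that $Q$ and $Q'$ agree in class $r$. Then $X_r=\sum_{i\in V_r}v_iv'_i$ equals $I_r-1/L$ times a constant that is at most $4$. Also $\sum_{i\in V_r}(v_iv'_i)^2\lesssim I_r+1/L$, since $|v_i|\le2/L$ outside $Q$. It follows that
\[
\Big|\sum_ew_e\Big|=\frac12\Big|\Big(\sum_rX_r\Big)^2-\sum_rX_r^2\Big|\lesssim(J-\nu)^2+J+\nu,
\qquad\|w\|\le\sum_i(v_iv'_i)^2\lesssim J+\nu .
\]
Conditionally on $(Y,Q,Q')$, the last two sums in (\ref{eq:overlap}) have $L^p$ norms $O(\sqrt p\,\|w\|)$ and $O(\sqrt p\,\|w\|+p)$. Write $B_p=\|J-\nu\|_{L^{2p}}$ and recall that $\sigma^2\ge\lambda\mu/2$. Averaging over all variables, including $W$, we get
\begin{equation}\label{eq:overlap2}
\|\<\xi,\xi'\>\|_{L^p}\lesssim\frac\mu\lambda\Big(B_p^2+\sqrt p\,(B_p+\nu)\Big)+\lambda\mu p .
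\end{equation}

If $p\le\nu$, Bernstein's inequality gives $B_p\lesssim\sqrt{\nu p}$. If $p>\nu$, take $t=\log(1+2p/\nu)$. Then $\E e^{tJ}\le\exp(\nu(e^t-1))=e^{2p}$, and $J^{2p}\le(2p/(et))^{2p}e^{tJ}$. Hence $\nu\le\|J\|_{L^{2p}}\le2p/t$, and $B_p\le4p/\log(2+p/\nu)$. In both cases $\mu B_p^2\lesssim\phi p$ for $p\le4D$. Since $\mu\le\mu_0$, (\ref{eq:overlap2}) becomes
\[
\|\<\xi,\xi'\>\|_{L^p}\lesssim(\sqrt\phi/\lambda+\lambda)\,p=2\lambda p,\qquad1\le p\le4D .
\]

Apply Lemma \ref{lem:general} conditionally on $(Y,W)$. The last bound with $p=2j$ shows that $\|M_j\|_{L^2}\le(C\lambda)^j$ for $1\le j\le2D$ and a constant $C$. As $\lambda\to0$,
\[
\|\Xi-1\|_{L^4}\le\sum_{j\ge1}(2C\lambda)^{j/2}\to0,\qquad\E\,\pf\le n^4R^2e^{-D}\le n^{-5}.
\]
This is (\ref{eq:admissible}). \qed

\subsection{Proof of Lemma \ref{lem:lpwitness}}\label{sec:lp}

Take $L=2$ and $\tau=\mu/\sqrt{\log n}$. Condition (\ref{eq:energy}) holds because $k=o(n)$, $\mu\to0$ and $\mu k^2=O(n)$. We use
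\[
\Lambda_\xi=1+\<\xi,G\>,
\]
which satisfies (W1).

Given $(Y,W)$, the set $Q$ is described by independent uniform signs $\omega_1,\dots,\omega_k$, and $\xi=\sum_{r<r'}\omega_r\omega_{r'}\xi^{rr'}$. The vectors $\xi^{rr'}$ are fixed and have disjoint supports of size four. Their norms are at most
\[
\varsigma=2\sigma^{-1}\big(\mu_1+\tau\max_e|W_e|\big).
\]
By hypercontractivity, for every fixed $y$ and $p\ge2$,
\begin{equation}\label{eq:hyper}
(\E_\xi|\<y,\xi\>|^p)^{1/p}\le(p-1)\,\varsigma\,\|y\| .
\end{equation}
Since $\E_G[\Lambda_\xi h]=\E h+\<\E[hG],\xi\>$, the case $p=2$ gives (W2) with $\Xi=1+\varsigma$. Gaussian tail bounds give $\varsigma\lesssim\sqrt\mu\,(\log n)^{1/4}$, both in $L^4$ and on an event of probability at least $1-n^{-6}$. In particular $\|\Xi-1\|_{L^4}\to0$. Off this event we set $\pf=1$. On it, we prove (W3) with $\pf=n^{-6}$.

Let $P$ be one diagonal block of the matrix in (W3). Put
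\[
S=\E P+n^{-2}I,\qquad\widetilde P=S^{-1/2}(P+n^{-2}I)S^{-1/2}.
\]
Then $\E\widetilde P=I$ and $0\preceq\widetilde P\preceq(1+n^2R)I$. We need $\E_G[\Lambda_\xi\widetilde P]\succeq0$. This holds if $M=\sum_e\xi_e\E[G_e\widetilde P]$ has operator norm at most one.

For a unit vector $z$, the function $h=z^{\mathsf T}\widetilde Pz$ is a probability density with respect to $\gamma$. The entropy inequality for the mean gives
\[
\|\E[hG]\|^2\le2\,\E[h\log h]\le2\log(1+n^2R).
\]
Take $p=\lceil3b+\log R+6\log n\rceil$. By (\ref{eq:hyper}) and Markov's inequality,
\[
\P_\xi\{|z^{\mathsf T}Mz|>1/2\}\le\Big(2p\,\varsigma\sqrt{2\log(1+n^2R)}\Big)^p\le e^{-p},
\]
because the base is $O(\sqrt\mu\,(b+\log(nR))^{7/4})=o(1)$. The operator norm of $M$ is at most twice the maximum of $|z^{\mathsf T}Mz|$ over a $1/4$-net of the sphere, and there is such a net with at most $9^b$ points. A union bound over the net and the blocks gives failure probability at most $R\,9^be^{-p}\le n^{-6}$. Thus $\E\,\pf\le2n^{-6}$. \qed

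\subsection{Controlling the law of $Z+\sigma G$}\label{sec:chi}

\begin{lemma}\label{lem:chi}
Suppose $\mu=O(1)$, $\mu k^2=O(n)$, and (\ref{eq:energy}) holds. Then the $\chi^2$ divergence of the law of $Z+\sigma G$ from $\gamma$ tends to zero.
\end{lemma}

\begin{proof}
Put $\eps_n=(\tau+\mu^2)\kappa^2n$. Since $\kappa\le2m/n$, we have $\eps_n\to0$.

Given $Y$, the entries of $Z+\sigma G$ are independent, with laws $\mathsf N(a_e,1+\delta_e)$. Outside $\cI_*$ we have $a_e=\delta_e=0$. For $e=\{i,j\}\in\cI_*$ we have $a_e=\mu_1(u_i+u_j)/\ell$. The choice of $\sigma$ gives $\delta_e=0$ on $U$, and elsewhere $|\delta_e|\le3\tau|u_iu_j|$. Note that $|u_i|\le2\kappa$ for $i\notin Y$. So, with $w_e=|u_i|+|u_j|\le2$,
\[
|a_e|\le\mu_1w_e/\ell,\qquad|\delta_e|\le6\tau\kappa w_e .
\]

Let $Y'$ be an independent copy of $Y$, and use primes for the associated quantities. Gaussian integration gives $1+\chi^2=\E\exp(\sum_e\varphi_e)$, where
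\[
\varphi_e=-\frac12\log(1-\delta_e\delta'_e)+\frac{2a_ea'_e+\delta'_ea_e^2+\delta_e(a'_e)^2}{2(1-\delta_e\delta'_e)}.
\]
All of $a_e,a'_e,\delta_e,\delta'_e$ are $o(1)$. Using $1/\ell\le\kappa$, we find
\[
\varphi_e-a_ea'_e\lesssim(\tau^2\kappa^2+\tau\kappa\mu^2\ell^{-2})\,w_ew'_e\le\frac{\tau\eps_n}{n}\,w_ew'_e .
\]

Let $T=|Y\cap Y'|$, so that $\E T=\kappa m\le\kappa^2n$. Since $u$ and $u'$ sum to zero on each class,
\[
\sum_ea_ea'_e=\frac{\mu_1^2(k-1)}{\ell}\<u,u'\>=t_1(T-\E T),\qquad0\le t_1\lesssim\frac{\mu^2n}{\ell^2}\lesssim\min(\eps_n,\mu).
\]
Further, $\sum_i|u_i|\le2m$ and $\sum_i|u_iu'_i|\le T+8\kappa m$. As $m\le\kappa n$,
\[
\sum_ew_ew'_e\le n\sum_i|u_iu'_i|+4m^2\le n(T+12\kappa^2n).
\]
Hence $\sum_e\varphi_e\le t_1(T-\E T)+t_2(T+12\kappa^2n)$, where $0\le t_2\lesssim\tau\eps_n$.

The variable $T$ is a sum of independent hypergeometric variables. By comparison with sampling with replacement, $\E e^{tT}\le\exp((e^t-1)\E T)$. Therefore
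\[
\log(1+\chi^2)\le(e^{t_1+t_2}-1-t_1)\,\E T+12t_2\kappa^2n\lesssim\kappa^2n\,(t_1^2+t_2)\lesssim\eps_n+\eps_n^2 . \qedhere
\]
\end{proof}

\subsection{A Jensen inequality for witnesses}\label{sec:jensen}

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^{\cI}$. A \emph{drift} is a progressively measurable process $\psi$ with finite cost $\mathsf c(\psi)=\frac12\E\int_0^1\|\psi_t\|^2dt$. We use two known facts \cite{Fol85,Leh13}.
\begin{enumerate}
\item[(F1)] For every drift, the relative entropy of $B_1+\int_0^1\psi_t\,dt$ with respect to $\gamma$ is at most $\mathsf c(\psi)$.
\item[(F2)] For every convex body $C$ and point $x$, there is a drift of cost $-\log\gamma(C-x)$ such that $x+B_1+\int_0^1\psi_t\,dt\in C$ almost surely.
\end{enumerate}
The drift in (F2) is that of Brownian motion started at $x$ and conditioned to end in $C$. It solves $dX_t=dB_t+\nabla\log h_t(X_t)\,dt$, where $h_t(y)=\P\{y+B_{1-t}\in C\}$. By log-concavity, $\nabla\log h_t$ is $(1-t)^{-1}$-Lipschitz. The equation thus has a strong solution on $[0,1)$ that is continuous in $x$. In particular, these drifts can all be defined on the same Brownian motion, measurably in $x$.

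For $z\in\R^{\cI}$ and a drift $\psi$, define the endpoint
\[
X(z,\psi)=\eta z+\rho\Big(B_1+\int_0^1\psi_t\,dt\Big).
\]
By (F2), if $C$ is a convex body then some drift of cost $f_C(z)$ has its endpoint in $C$ almost surely. Conversely, suppose the endpoint of $\psi$ misses a convex set $C$ with probability $q$. By (F1) and data processing, $\mathsf c(\psi)$ is at least $(1-q)f_C(z)$ minus the binary entropy of $q$. That entropy is at most $2\sqrt q$, so
\begin{equation}\label{eq:converse}
(1-q)f_C(z)\le\mathsf c(\psi)+2\sqrt q .
\end{equation}
Adding the constant $\eta(z-z')/\rho$ to a drift keeps its endpoint fixed when $z$ is replaced by $z'$. Hence, for a convex body $C$,
\begin{equation}\label{eq:lip}
\sqrt{2f_C}\ \text{ is Lipschitz with constant }\eta/\rho\le2\eta .
\end{equation}

\begin{lemma}\label{lem:jensen}
Let $K\in\sK(R,b)$ with $\gamma(K)\ge4\eta$. There are a convex body $K_0\subseteq K$ and a convex set $K_1\supseteq K$ with the following properties, where $f_i=f_{K_i}$.
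\begin{enumerate}
\item[(i)] $\gamma(K_0)\ge\gamma(K)-o(1)$, and $\gamma(K_1-z)\le\gamma(K-z)+o(1)$ uniformly over $\|z\|=O(n)$.
\item[(ii)] For every $Z\in\R^{\cI}$, $\sigma>0$, $U\subseteq\cI$, and every random $\xi\in\R^U$ with a $(\Xi,\pf)$-witness,
\[
\E_\xi f_1(Z+\sigma\xi)\le\Xi^2\,\E_Gf_0(Z+\sigma G)+2\sqrt{\pf}+\pf\max_\xi f_0(Z+\sigma\xi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The set $K_0$.} Let $\widehat K$ be the set of feasible pairs $(A,y)$ with $\|A\|\le n$ and $\|y\|\le r_0$. It is compact and convex. Let $K_0$ be its projection. For $r_0$ large enough, depending on $K$,
\[
\gamma(K_0)\ge\gamma(K)-\P\{\|W\|>n\}-1/n=\gamma(K)-o(1).
\]

\emph{Rescaling.} Let $\mathcal V$ be the span of the ranges of the matrices $\cL(A,y)$, over $(A,y)\in\widehat K$. It is a direct sum of subspaces of the blocks. On the whole affine hull of $\widehat K$, the range of $\cL$ lies in $\mathcal V$, so we may restrict $\cL$ to $\mathcal V$. By averaging, the restriction is positive definite at some point of $\widehat K$. Let $(A_0,y_0)$ maximize its determinant over $\widehat K$. After a block-diagonal congruence we may assume $\cL(A_0,y_0)=I$. First-order optimality of the determinant then gives $\Tr\,\cL\le\dim\mathcal V\le R$ on $\widehat K$.

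\emph{The set $K_1$.} Put $K_1=(1+n^{-2})K-n^{-2}A_0$. It contains $K$ because $A_0\in K$. Mixing with $(A_0,y_0)$ shows that
\begin{equation}\label{eq:repair}
(A,y)\in\mathrm{aff}(\widehat K)\ \text{ and }\ \cL(A,y)\succeq-n^{-2}I\quad\Longrightarrow\quad A\in K_1 .
\end{equation}
If $\|z\|=O(n)$, Pinsker's inequality shows that $W+z$ and $(W+z+n^{-2}A_0)/(1+n^{-2})$ are at total variation distance $O(1/n)$. This proves (i).

\emph{Averaging the drifts.} For $g\in\R^U$, let $\psi^g$ be the drift of cost $f_0(Z+\sigma g)$ whose endpoint $X^g=X(Z+\sigma g,\psi^g)$ lies in $K_0$. Let $y^g$ be the vector of least norm with $(X^g,y^g)\in\widehat K$; this choice is measurable. With $G$ independent of the Brownian motion, define
\[
\bar\psi^\xi=\E_G[\Lambda_\xi\psi^G],\qquad\bar X^\xi=\E_G[\Lambda_\xi X^G],\qquad\bar y^\xi=\E_G[\Lambda_\xi y^G].
\]
The process $\bar\psi^\xi$ is progressively measurable. Applying (W2) at each time, coordinate and Brownian path gives
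\[
\E_\xi\,\mathsf c(\bar\psi^\xi)\le\Xi^2\,\E_Gf_0(Z+\sigma G),
\]
which is finite by (\ref{eq:lip}).

By (W1), we have $\bar X^\xi=X(Z+\sigma\xi,\bar\psi^\xi)$, the pair $(\bar X^\xi,\bar y^\xi)$ lies in $\mathrm{aff}(\widehat K)$, and
\[
\cL(\bar X^\xi,\bar y^\xi)=\E_G[\Lambda_\xi\,\cL(X^G,y^G)].
\]
For almost every Brownian path, (W3) applies to $P(g)=\cL(X^g,y^g)$. Let $q_\xi$ be the probability, over the path, that $\bar X^\xi\notin K_1$. By (\ref{eq:repair}) and Fubini's theorem, $\E_\xi q_\xi\le\pf$. Now (\ref{eq:converse}) and $f_1\le f_0$ give
\[
f_1(Z+\sigma\xi)\le\mathsf c(\bar\psi^\xi)+2\sqrt{q_\xi}+q_\xi f_0(Z+\sigma\xi).
\]
Averaging over $\xi$ proves (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:final}

The class $\sK(R,b)$ is invariant under translation, and $\|\theta_*-\bar\theta\|\to0$ by Lemma \ref{lem:upper}. After translating $K$ by $-\theta_*$, it suffices to show, conditionally on the classes, that
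\begin{equation}\label{eq:goal}
\P\{W+\vartheta\in K\}\ge\gamma(K)-4\eta-o(1).
\end{equation}
We may assume $\gamma(K)\ge4\eta$. Take $K_0,K_1,f_0,f_1$ from Lemma \ref{lem:jensen}, so that $\gamma(K_0)\ge3\eta$.

Let $g=\sqrt{2f_0}$ and $\bar g=\E g(W)$. By (\ref{eq:lip}) and the Gaussian Poincar\'e inequality, $\mathrm{Var}\,g(W)\le4\eta^2$. By (\ref{eq:exp}), $\gamma(K_0)=\E e^{-g(W)^2/2}$. Since $x\mapsto e^{-x^2/2}$ is $1$-Lipschitz,
\[
e^{-\bar g^2/2}\ge\gamma(K_0)-2\eta\ge\eta .
\]
Also $\E f_0(W)\le\bar g^2/2+2\eta^2$. Hence
\begin{equation}\label{eq:null}
\exp(-\E f_0(W))\ge\gamma(K_0)-3\eta .
\end{equation}
Moreover $\bar g=O(1)$. Gaussian concentration then gives $\|f_0(W)\|_{L^4}=O(1)$, and (\ref{eq:lip}) gives $f_0(z)\lesssim n^2+\|z\|^2$. By Lemma \ref{lem:chi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:third}
\E f_0(Z+\sigma G)\le\E f_0(W)+o(1),\qquad\|f_0(Z+\sigma G)\|_{L^2}=O(1).
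\end{equation}

Now use the convexity of $f_1$ with (\ref{eq:martingale}). Then apply Lemma \ref{lem:jensen}(ii) conditionally on $(Y,W)$, which fixes $Z$ and $U$. This gives
\begin{align*}
\E f_1(W+\vartheta/\eta)&\le\E f_1(Z+\sigma\xi)\\
&\le\E\big[\Xi^2f_0(Z+\sigma G)\big]+2\,\E\sqrt{\pf}+\E\big[\pf\max_\xi f_0(Z+\sigma\xi)\big].
\end{align*}
By (\ref{eq:admissible}), $\|\Xi^2-1\|_{L^2}\to0$. With (\ref{eq:third}), this bounds the first term by $\E f_0(W)+o(1)$. The second term is $o(1)$. For the third, (\ref{eq:Zxi}) shows that $\|Z+\sigma\xi\|\lesssim n+\|W\|$ for every value of $\xi$. So the maximum has $L^2$ norm $O(n^2)$, while $\|\pf\|_{L^2}\le n^{-5/2}$. The third term is therefore $o(1)$ as well.

By (\ref{eq:exp}), Jensen's inequality and (\ref{eq:null}), we conclude that
\[
\P\{W+\vartheta\in K_1\}\ge\exp\big(-\E f_1(W+\vartheta/\eta)\big)\ge\gamma(K_0)-3\eta-o(1).
\]
Since $\|\vartheta\|=O(n)$, Lemma \ref{lem:jensen}(i) lets us replace both $K_0$ and $K_1$ by $K$. This proves (\ref{eq:goal}). \qed

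\begin{thebibliography}{XFQT26}
\small

\bibitem[BBH19]{BBH19} M.~Brennan, G.~Bresler and W.~Huleihel, \emph{Universality of computational lower bounds for submatrix detection}, COLT 2019.

\bibitem[BDP15]{BDP15} J.~Bri\"et, D.~Dadush and S.~Pokutta, \emph{On the existence of 0/1 polytopes with high semidefinite extension complexity}, Math. Program. 153 (2015).

\bibitem[BHK$^+$19]{BHK19} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra and A.~Potechin, \emph{A nearly tight sum-of-squares lower bound for the planted clique problem}, SIAM J. Comput. 48 (2019).

\bibitem[BI13]{BI13} C.~Butucea and Yu.~Ingster, \emph{Detection of a sparse submatrix of a high-dimensional noisy matrix}, Bernoulli 19 (2013).

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[Bor00]{Bor00} C.~Borell, \emph{Diffusion equations and geometric inequalities}, Potential Anal. 12 (2000).

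\bibitem[DM15]{DM15} Y.~Deshpande and A.~Montanari, \emph{Improved sum-of-squares lower bounds for hidden clique and hidden submatrix problems}, COLT 2015, arXiv:1502.06590.

\bibitem[DMW23]{DMW23} A.~Dhawan, C.~Mao and A.~Wein, \emph{Detection of dense subhypergraphs by low-degree polynomials}, arXiv:2304.08135.

\bibitem[Faw21]{Faw21} H.~Fawzi, \emph{On polyhedral approximations of the positive semidefinite cone}, Math. Oper. Res. 46 (2021).

\bibitem[F\"ol85]{Fol85} H.~F\"ollmer, \emph{An entropy approach to the time reversal of diffusion processes}, in Stochastic Differential Systems, Springer, 1985.

\bibitem[FPV13]{FPV13} V.~Feldman, W.~Perkins and S.~Vempala, \emph{On the complexity of random satisfiability problems with planted solutions}, arXiv:1311.4821.

\bibitem[HKP$^+$17]{HKP17} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer, \emph{The power of sum-of-squares for detecting hidden structures}, FOCS 2017.

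\bibitem[KL26]{KL26} P.~Kothari and A.~Lin, \emph{Exponential lower bounds on semidefinite programming relaxations for CSPs}, arXiv:2612.02300.

\bibitem[KWB19]{KWB19} D.~Kunisky, A.~Wein and A.~Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636.

\bibitem[Leh13]{Leh13} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013).

\bibitem[LRS15]{LRS15} J.~Lee, P.~Raghavendra and D.~Steurer, \emph{Lower bounds on the size of semidefinite programming relaxations}, STOC 2015.

\bibitem[MPW15]{MPW15} R.~Meka, A.~Potechin and A.~Wigderson, \emph{Sum-of-squares lower bounds for planted clique}, STOC 2015.

\bibitem[MRZ15]{MRZ15} A.~Montanari, D.~Reichman and O.~Zeitouni, \emph{On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors}, NIPS 2015.

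\bibitem[MW15]{MW15} Z.~Ma and Y.~Wu, \emph{Computational barriers in minimax submatrix detection}, Ann. Statist. 43 (2015).

\bibitem[PR20]{PR20} A.~Potechin and G.~Rajendran, \emph{Machinery for proving sum-of-squares lower bounds on certification problems}, arXiv:2011.04253.

\bibitem[SP21]{SP21} D.~Song and P.~Parrilo, \emph{On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones}, arXiv:2105.02080.

\bibitem[XFQT26]{XFQT26} H.~Xu, S.~Fu, Y.~Qiao and D.~Tao, \emph{Sharp norms from finite structure: graph matrices and structured chaoses}, arXiv:2609.14266.

\bibitem[Yan91]{Yan91} M.~Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci. 43 (1991).

\end{thebibliography}

\end{document}
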